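\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\bm Z}
\newcommand{\z}{\bm z}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\ze}{\bm\zeta}

\begin{document}

\title{Downlink Scheduling by Whittle's Index: A Short Proof of Local
Optimality, and of Global Optimality under Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station serves a fixed fraction of $N$ users over positively
correlated Markovian ON/OFF channels, and learns the state of a channel only
by transmitting on it. For two classes of channels and a truncated belief
space, Ouyang, Eryilmaz and Shroff showed that Whittle's Index Policy is
optimal as $N$ grows: locally, when it starts near equilibrium, and globally,
under a recurrence assumption. Their proof assumes that the optimal relaxed
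policy serves every class, that only one belief state has index equal to its
threshold, and that it randomizes in that state.

We give a short proof of both results under the same hypotheses. Near
equilibrium, one class receives whatever capacity the others leave. We observe
that, for a fixed share of capacity, the mean belief distribution of this
class contracts in the Wasserstein distance, by a factor equal to the
correlation coefficient of its channel. This replaces the eigenvalue analysis
of the original proof. Hoeffding's inequality for a single slot and two
telescoping sums complete the argument. The proof applies to any finite number
of classes. Under the recurrence assumption it gives an optimality gap that is
exponentially small in $N$.
\end{abstract}

\section{Introduction}

A fading channel has memory, so the acknowledgement of one packet carries
information about the fate of the next. When acknowledgements are the only
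source of channel state information, every scheduling decision affects both
the present throughput and what the scheduler will know later. The resulting
problem is a restless bandit, and the standard low-complexity heuristic for it
is Whittle's Index Policy \cite{Whittle}. The index of a Markovian ON/OFF
channel was computed by Liu and Zhao \cite{LZ}.

Ouyang, Eryilmaz and Shroff \cite{OES} analyzed this policy for two classes of
channels. They compared its per-user throughput with the upper bound given by
Whittle's relaxation, as the number of users grows. Under conditions recalled
below as (S1)--(S3), the bound is attained from initial states near an
equilibrium \cite[Proposition~1]{OES}. Under an additional recurrence
assumption, it is attained from all initial states \cite[Proposition~2]{OES}.
The proof occupies Appendices D--J of \cite{OES}. It writes out the matrix of
a linearized fluid model, locates the roots of two characteristic polynomials,
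and proves a discrete-time Kurtz theorem. It then identifies the recurrent
class by constructing explicit paths and estimates the stationary distribution
through excursions. Similar programs have been carried out for pilot
allocation \cite{LADP} and for the age of information \cite{MKAE}. For the
latter model, global convergence of the fluid dynamics is studied in
\cite{KAM}.

The general theory of restless bandits does not supply the stability analysis
in this proof, because it takes stability as a hypothesis. Weber and Weiss
\cite{WW} and Verloop \cite{Verloop} assume that the fluid model has a global
attractor. Gast, Gaujal and Yan \cite{GGY} obtain an exponential rate from a
non-singular uniform global attractor, which they check numerically for the
present model. Hong et al.\ \cite{HXCW} obtain such a rate for a different
policy, assuming that the linearized dynamics is stable.

In this paper we prove the two results of \cite{OES} directly, for any finite
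number of classes. Throughout, we work under (S1)--(S3).

\begin{itemize}
\item We prove stability by writing down a norm in which the mean dynamics
contracts near equilibrium (Lemma~\ref{lem:contract}). No matrix entry or
eigenvalue is computed.

\item We bound the throughput gap by the time spent outside one fixed ball of
this norm. The ball is hard to leave, which gives local optimality in
Section~\ref{sec:local}.

\item Under the recurrence assumption of \cite{OES}, the ball is also quickly
re-entered. This gives global optimality in Section~\ref{sec:global}, with an
exponential rate. We need no fluid limit theorem, and we use neither the class
structure nor the stationary distribution of the $N$-user chain.
\end{itemize}

Several ingredients are borrowed. The linearity of the dynamics near
equilibrium, and the one-way coupling between the classes there, are from
\cite{OES}. The idea of combining local linearity with Hoeffding's inequality
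to control the \emph{mean} state, and so obtain an exponential rate, is from
\cite{GGY}. Wasserstein contraction of Markov kernels goes back to Dobrushin
\cite{Dob}. Summing along orbits to build a norm is standard, as is the use of
a mean hitting time as a drift function \cite{MT}. The step that we have not
found in earlier work is the gluing of test functions in
Lemma~\ref{lem:contract}, which carries the Wasserstein contraction through
the scheduling constraint.

\section{System Model and Problem Formulation}

\subsection{Downlink Wireless Channel Model}

We use the model of \cite{OES}, with $K$ classes in place of two. There are
$N$ users, of which $\gamma_kN>0$ belong to class $k$. Their channels are
independent Markov chains on $\{\mathrm{OFF},\mathrm{ON}\}$. A channel of
class $k$ is ON with probability $p_k$ if it was ON in the previous slot, and
with probability $r_k$ otherwise. We assume $0<r_k<p_k<1$ and write
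$d_k=p_k-r_k$ for the correlation coefficient.

\subsection{Scheduling Model and Belief Values}

At most $\alpha N$ users can be scheduled in a slot. We consider only those
$N$ for which $\alpha N$ and all $\gamma_kN$ are integers, and $\{N_m\}$
denotes any increasing sequence of such $N$.

The \emph{belief} $\pi_i[t]$ is the conditional probability that channel $i$
is ON in slot $t$. A scheduled user of class $k$ with belief $b$ returns an
ACK with probability $b$, independently of the other users. Its next belief is
$p_k$ after an ACK and $r_k$ after a NACK. An idle user moves from $b$ to
$r_k+d_kb$. Thus the beliefs $l$ slots after a NACK and after an ACK are
\[
b^k_{0,l}=b^k_s(1-d_k^l),\qquad b^k_{1,l}=b^k_s+(1-b^k_s)d_k^l,
\]
where $b^k_s=r_k/(1-d_k)$ is the stationary belief.

\subsection{Downlink Scheduling Problem}

Let $a_i[t]\in\{0,1\}$ indicate whether user $i$ is scheduled in slot $t$.
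Over all policies based on past actions and feedback, the goal is to maximize
\begin{equation}\label{eq:problem}
\liminf_{T\to\infty}\frac1T E\Big[\sum_{t=0}^{T-1}\sum_{i=1}^N
\pi_i[t]a_i[t]\Big]
\quad\text{subject to}\quad \sum_{i=1}^Na_i[t]\le\alpha N\ \text{ for all }t.
\end{equation}

\section{Upper Bound on Achievable Throughput}

\subsection{The Optimal Relaxed Policy}

Fix a class $k$, and put $b_l=b^k_{0,l}$ and $\Delta_l=b_{l+1}-b_l=r_kd_k^l$.
The index used in \cite{OES}, adapted there from \cite{LZ}, is
\begin{equation}\label{eq:index}
W_k(b_l)=\frac{b_l-l\Delta_l}{1-p_k+\Delta_l+(b_l-l\Delta_l)},\qquad
W_k(b)=\frac{b^k_s}{1-p_k+b^k_s}\quad\text{for } b\ge b^k_s .
\end{equation}
The numerator $b_l-l\Delta_l$ vanishes at $l=0$ and has increments
$(l+1)(\Delta_l-\Delta_{l+1})>0$. Since $\Delta_l$ decreases, $W_k(b_l)$ is
positive for $l\ge1$ and increases strictly to $W_k(b^k_s)<1$.

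The \emph{Optimal Relaxed Policy} $\phi^*$ treats the users independently. It
schedules a user whose index exceeds a threshold $\omega^*$, and idles a user
whose index is smaller. In case of equality it schedules the user with
probability $\rho^*$. The pair $(\omega^*,\rho^*)$ is chosen so that the
long-run fraction of scheduled users is $\alpha$. We keep the following
conditions from \cite{OES}.

\begin{itemize}
\item[(S1)] $0<\rho^*<1$, and $\omega^*<W_k(b^k_s)$ for every $k$
\cite[Sections III-B and III-C]{OES}.
\item[(S2)] Exactly one belief state, among all classes, has index $\omega^*$
\cite[Appendix D-A]{OES}.
\end{itemize}

We call this state $b^*$ and number the classes so that it belongs to
class~$1$. Ties between classes at $\omega^*$ are discussed at the end of
Section~\ref{sec:global}.

\subsection{The Upper Bound}

Let $r^*=r(\bm\gamma,\alpha)$ be the long-run per-user throughput of $\phi^*$.
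It does not depend on $N$, because the users are treated independently.

\begin{lemma}\label{lem:bound}
Under (S1), no policy in \eqref{eq:problem} has throughput greater than
$Nr^*$. The same holds in the truncated model of Section~\ref{sec:policy} for
all sufficiently large $\tau$.
\end{lemma}

This is Whittle's relaxation bound \cite{Whittle,LZ}. It is needed only to
interpret convergence to $r^*$ as optimality. For completeness,
Appendix~\ref{app:bound} verifies it directly.

\section{Whittle's Index Policy Description}\label{sec:policy}

In each slot, \emph{Whittle's Index Policy} schedules the $\alpha N$ users
with the largest indices. Ties may be broken by any rule, possibly randomized,
that depends on the current numbers of users in the various classes and belief
states.

As in \cite{OES}, the belief process is truncated at a large age $\tau$. An
idle user at $b^k_{0,\tau}$ or $b^k_{1,\tau}$ moves to $b^k_s$, and all other
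transition rules are unchanged. The beliefs of class $k$ then lie in the
finite set
\[
\mathcal B_k=\{b^k_s\}\cup\{b^k_{0,l},\,b^k_{1,l}:1\le l\le\tau\}.
\]
By (S1), every sufficiently large $\tau$ satisfies the next condition.

\begin{itemize}
\item[(S3)] $W_k(b^k_{0,\tau})>\omega^*$ for every $k$.
\end{itemize}

It ensures that truncation never affects a user whose index is at most
$\omega^*$.

\section{Local Optimality of Whittle's Index Policy}\label{sec:local}

\subsection{System State Vector}

The \emph{system state} $\Z[t]$ records, for each class $k$ and each
$b\in\mathcal B_k$, the number of users of class $k$ with belief $b$, divided
by $N$. It lies in
\[
\mathcal Z=\Big\{\z=(\z^1,\dots,\z^K)\ge0:\
\sum_{b\in\mathcal B_k}z^k(b)=\gamma_k\ \text{ for all }k\Big\}.
\]
Under Whittle's Index Policy it is a finite Markov chain. Whenever a point of
$\mathcal Z$ is used as a state of the $N$-user system, its coordinates are
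understood to be multiples of $1/N$.

Let $P_k$ be the transition matrix on $\mathcal B_k$ of a single user of class
$k$ under $\phi^*$.

\begin{lemma}\label{lem:ergodic}
Under (S1)--(S3), the rows of $P_k^t$ converge geometrically to a unique
stationary distribution. For $k=1$, this distribution gives positive mass to
$b^*$.
\end{lemma}

\begin{proof}
From any state the user is scheduled within $\tau$ slots, and may then move to
$p_k$. The state $p_k$ has a self-loop. So the chain is finite and has a
single recurrent class, which is aperiodic. The state $b^*$ is recurrent
because it is reached from $p_1$ by a NACK followed by idling.
\end{proof}

Let $\ze^k$ be $\gamma_k$ times this distribution. We call
$\ze=(\ze^1,\dots,\ze^K)$ the \emph{equilibrium}, and write $\Omega_\delta$
for the set of points of $\mathcal Z$ within Euclidean distance $\delta$ of it.

\subsection{Local Optimality}

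Let
\[
R^N_T(\x)=\frac1T E\Big[\sum_{t=0}^{T-1}\sum_{i=1}^N\pi_i[t]a_i[t]
\ \Big|\ \Z[0]=\x\Big]
\]
be the throughput of Whittle's Index Policy over $T$ slots. All constants
below may depend on the channel statistics and on $\bm\gamma,\alpha,\tau$.
They do not depend on $N$, $T$, the initial state or the tie-breaking rule.

\begin{proposition}\label{prop:local}
Under (S1)--(S3), there are $\delta,C,c>0$ such that, for all $N$, all $T$ and
all initial states $\x\in\Omega_\delta$,
\begin{equation}\label{eq:local}
\Big|\frac{R^N_T(\x)}N-r^*\Big|\le C\Big(\frac1T+Te^{-cN}\Big).
\end{equation}
For any constant or convergent sequence of initial states
$\x_m\in\Omega_\delta$,
\[
\lim_{T\to\infty}\lim_{m\to\infty}\frac{R^{N_m}_T(\x_m)}{N_m}=r^* .
\]
\end{proposition}

\noindent\textbf{Proof Outline:} The full proof is in
Appendix~\ref{app:local}. It has three steps.

$\bullet$ Near $\ze$, the classes $k\ge2$ follow $\phi^*$, so they mix by
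Lemma~\ref{lem:ergodic}. Class~$1$ takes the remaining capacity. Either
action, idling or transmitting, shrinks the Lipschitz constant of a function
of its belief by the factor $d_1$. The capacity constraint joins the two
resulting functions continuously at $b^*$, so the factor is preserved. This
gives a contracting norm.

$\bullet$ The mean dynamics maps a small ball $G$ of this norm into a strictly
smaller ball. Leaving $G$ therefore requires a large deviation within a single
slot.

$\bullet$ The throughput is linear in the mean state. The mean state
contracts towards $\ze$, up to an error proportional to the probability of
being outside $G$. \hfill$\blacksquare$

\section{Global Optimality of Whittle's Index Policy}\label{sec:global}

For arbitrary initial states we use the recurrence assumption of \cite{OES}.
Let $\Gamma^N_{\x}(\epsilon)$ be the first time $t\ge0$ at which
$\Z[t]\in\Omega_\epsilon$, when $\Z[0]=\x$.

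\medskip
\noindent\textbf{Assumption $\Psi$:} For every $\epsilon>0$ there is
$M_\epsilon<\infty$ such that $E[\Gamma^N_{\x}(\epsilon)]\le M_\epsilon$ for
all sufficiently large $N$ and all $\x$.
\medskip

The infinite-horizon throughput $R^N(\x)=\lim_{T\to\infty}R^N_T(\x)$ exists,
since it is a Ces\`aro limit for a finite Markov chain.

\begin{proposition}\label{prop:global}
Assume (S1)--(S3). Let $\delta$ be the radius constructed for
Proposition~\ref{prop:local}, and put
$M(N)=\max_{\x}E[\Gamma^N_{\x}(\delta)]$. There are $C,c>0$ such that, for all
$N$ and all initial states $\x$,
\begin{equation}\label{eq:global}
\Big|\frac{R^N(\x)}N-r^*\Big|\le C\,M(N)\,e^{-cN}.
\end{equation}
In particular, under Assumption $\Psi$ and for any initial states $\x_m$,
\[
\lim_{m\to\infty}\frac{R^{N_m}(\x_m)}{N_m}=r^*,
\]
so Whittle's Index Policy attains the upper bound of Lemma~\ref{lem:bound} in
the limit.
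\end{proposition}

\noindent\textbf{Proof Outline:} Exits from $G$ occur at an exponentially
small rate, and each one costs at most $M(N)$ slots on average.
Appendix~\ref{app:global} expresses this as a drift inequality.
\hfill$\blacksquare$

\medskip
\noindent\textbf{Remarks:}

1) Assumption $\Psi$ remains a hypothesis here, as it is in \cite{OES}. By
\eqref{eq:global}, it is needed for only one neighborhood, and the mean
hitting time may grow at any subexponential rate in $N$.

2) Condition (S2) excludes the coincidence that states of different classes
have index exactly $\omega^*$. In \cite{OES} it is imposed at the start of the
proofs rather than in the statements. Without it, whether $\ze$ is a fixed
point of the mean dynamics depends on how that tie is broken.

Both propositions remain true in that case for the following rule, applied
whenever possible. Let class~$1$ be one of the tied classes. Each class
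$k\ge2$ that has $n$ users of index $\omega^*$ schedules $\rho^*n$ of them,
rounded up or down at random so that the mean is exact. Class~$1$ receives the
remaining capacity. For large $N$ this is possible throughout $G$. Equation
\eqref{eq:linear} on $G$ and Lemma~\ref{lem:contract} then hold with the same
formulas. The rounding shifts the conditional mean of the next state by
$O(1/N)$, which changes only the constants in Lemma~\ref{lem:exit}. We make no
claim about other ways of breaking a tie between classes at $\omega^*$.

\section{Conclusion}

Under (S1)--(S3), Whittle's Index Policy is locally stable because each
channel forgets its past at rate $d_k$, and the capacity constraint preserves
this contraction for the class on which it acts. Local optimality, and global
optimality under Assumption $\Psi$, then follow from one-slot estimates. Far
from equilibrium, the class that receives the remaining capacity can change
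from slot to slot. For this reason our argument does not decide when
Assumption $\Psi$ holds.

\appendices

\section{Proof of Lemma~\ref{lem:bound}}\label{app:bound}

Consider one user and drop the class index. Put $q=1-p$, and charge
$\omega=\omega^*\in(0,1)$ for each transmission. Suppose that the user starts
at belief $r$, idles until its belief is $b_l$, and then transmits until the
first NACK. On average this cycle has $b_l/q$ successes, $1+b_l/q$
transmissions and $l+b_l/q$ slots. Its net reward per slot is therefore
\[
g_l=\frac{(1-\omega)b_l-\omega q}{b_l+lq}.
\]
Subtraction and \eqref{eq:index} give
\[
g_l-g_{l+1}=\frac{q\,(q+\Delta_l+b_l-l\Delta_l)}
{(b_l+lq)(b_{l+1}+(l+1)q)}\,\big(W(b_l)-\omega\big).
\]
So $g_l$ increases while $W(b_l)<\omega$, and decreases strictly to $0$ once
$W(b_l)>\omega$. Hence $g=\max_lg_l$ is positive and is attained by every
cycle that $\phi^*$ uses. Write $g^{(k)}$ for its value in class $k$. The
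renewal-reward theorem gives
\begin{equation}\label{eq:value}
r^*=\omega\alpha+\sum_k\gamma_kg^{(k)} .
\end{equation}

Put $s=(1-\omega-g)/q>0$. The inequality $g_l\le g$ is equivalent to
$sb_l-\omega-lg\le0$. With $Q$ denoting the belief update of an idle user,
define the bounded function
\[
u(b)=\sup_{n\ge0}\big[sQ^n(b)-\omega-(n+1)g\big].
\]
Since $Q^n(r)=b_{n+1}$, we have $u(r)\le0$. This also holds in the truncated
model if $\tau\ge s/g$, because the terms with $n\ge\tau$ are then negative.
Since $Q^n(p)\le p$, we have $u(p)=sp-\omega-g=s-1$. Therefore
\[
u(Q(b))\le u(b)+g,\qquad
b-\omega+b\,u(p)+(1-b)u(r)\le sb-\omega\le u(b)+g .
\]
Under any policy, it follows that
$E\big[(\pi[t]-\omega)a[t]+u(\pi[t+1])-u(\pi[t])\big]\le g$. Sum over $t<T$
and over the users, and use $\sum_ia_i[t]\le\alpha N$ and \eqref{eq:value}.
The per-user throughput over $T$ slots is at most $r^*+O(1/T)$.
\hfill$\blacksquare$

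\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

\subsection{Transition Properties of the System State}

Let $\phi_k(b)$ be the probability that $\phi^*$ schedules a user of class $k$
with belief $b$. Define
\[
\sigma(\z)=\sum_{k\ge2}\sum_b\phi_k(b)z^k(b),\qquad
\mu(\z)=\alpha-\sigma(\z)-\sum_{b>b^*}z^1(b).
\]
Thus $\mu(\z)$ is the capacity left after serving all users with index above
$\omega^*$. We have $\mu(\ze)=\rho^*\zeta^1(b^*)$. By (S1) and
Lemma~\ref{lem:ergodic}, the set
\[
J=\{\z\in\mathcal Z:\ 0<\mu(\z)<z^1(b^*)\}
\]
is therefore a neighborhood of $\ze$ in $\mathcal Z$.

In a state $\z\in J$, the policy schedules all users with index above
$\omega^*$, exactly $N\mu(\z)$ users of class~$1$ at $b^*$, and no others. The
scheduled mass in each belief state is thus an affine function of $\z$, and so
is the mean of the next state. At $\z=\ze$ these masses are those of $\phi^*$
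in steady state, so this affine map fixes $\ze$. Hence
\begin{equation}\label{eq:linear}
E\big[\Z[t+1]-\ze\ \big|\ \Z[t]=\z\big]=A(\z-\ze),\qquad \z\in J,
\end{equation}
where $A$ is a linear map, independent of $N$, on the space
$\mathcal Y=\{\y:\sum_by^k(b)=0\text{ for all }k\}$.

\subsection{Contraction of the Mean Dynamics}

\begin{lemma}\label{lem:contract}
There are a norm $\|\cdot\|_*$ on $\mathcal Y$ and $\eta\in(0,1)$ such that
$\|A\y\|_*\le(1-\eta)\|\y\|_*$ for all $\y\in\mathcal Y$.
\end{lemma}

\begin{proof}
Write $\langle\y^1,f\rangle=\sum_by^1(b)f(b)$. For class~$1$ we use the
Wasserstein norm
\[
\|\y^1\|_{\mathrm W}=\sup\big\{\langle\y^1,f\rangle:\
f:[0,1]\to\mathbb R\text{ is $1$-Lipschitz}\big\}.
\]
It is finite because $\y^1$ sums to zero. It vanishes only at $\y^1=0$,
because every function on $\mathcal B_1$ has a Lipschitz extension.

Fix a $1$-Lipschitz $f$. Its expected values after an idle slot and after a
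transmission are
\[
f_0(b)=f(r_1+d_1b),\qquad f_1(b)=b\,f(p_1)+(1-b)f(r_1).
\]
Both functions are $d_1$-Lipschitz, the second because
$|f(p_1)-f(r_1)|\le d_1$. Put $\kappa=f_1(b^*)-f_0(b^*)$, so that
$|\kappa|\le1$. Glue the two functions at $b^*$:
\[
\hat f=f_0\ \text{ on }[0,b^*],\qquad \hat f=f_1-\kappa\ \text{ on }[b^*,1].
\]
The pieces agree at $b^*$, so $\hat f$ is also $d_1$-Lipschitz.

In a state $\z\in J$ no truncation occurs, by (S3). The mean of
$\langle\Z^1[t+1],f\rangle$ is therefore
\[
\sum_{b\le b^*}z^1(b)f_0(b)+\sum_{b>b^*}z^1(b)f_1(b)+\kappa\,\mu(\z)
=\langle\z^1,\hat f\rangle+\kappa\big(\alpha-\sigma(\z)\big).
\]
Taking linear parts gives
$\langle(A\y)^1,f\rangle=\langle\y^1,\hat f\rangle-\kappa\sigma(\y)$. Hence
\begin{equation}\label{eq:W}
\|(A\y)^1\|_{\mathrm W}\le d_1\|\y^1\|_{\mathrm W}+\sum_{k\ge2}\|\y^k\|_1 .
\end{equation}

For $k\ge2$ we have $(A\y)^k=\y^kP_k$. Define
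\[
\|\y\|_*=\|\y^1\|_{\mathrm W}+2\sum_{k\ge2}\sum_{t\ge0}\|\y^kP_k^t\|_1 .
\]
The series converge by Lemma~\ref{lem:ergodic}, since each $\y^k$ sums to
zero. Applying $A$ removes their terms with $t=0$. Together with \eqref{eq:W},
this gives
\[
\|\y\|_*-\|A\y\|_*\ge(1-d_1)\|\y^1\|_{\mathrm W}+\sum_{k\ge2}\|\y^k\|_1 .
\]
The right side is a norm on the finite-dimensional space $\mathcal Y$. It is
therefore at least $\eta\|\y\|_*$ for some $\eta\in(0,1)$.
\end{proof}

Choose $\theta>0$, and then $\delta>0$, so small that
\[
\Omega_\delta\ \subseteq\ G:=\{\z\in\mathcal Z:\|\z-\ze\|_*\le\theta\}
\ \subseteq\ J .
\]

\subsection{Exits from the Ball}

We use Hoeffding's inequality \cite{Hoeffding} in the following form. If $S$
is a sum of at most $N$ independent $\{0,1\}$-valued random variables and
$\nu>0$, then $P(|S-ES|>\nu N)\le2e^{-2\nu^2N}$.

\begin{lemma}\label{lem:exit}
There is $c>0$ such that, for all $N$ and all states $\z\in G$,
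\[
P\big(\Z[t+1]\notin G\ \big|\ \Z[t]=\z\big)\le\varepsilon_N:=2Ke^{-cN}.
\]
\end{lemma}

\begin{proof}
Condition on $\Z[t]=\z$. By \eqref{eq:linear} and Lemma~\ref{lem:contract},
the mean of $\Z[t+1]$ is within $(1-\eta)\theta$ of $\ze$ in the norm
$\|\cdot\|_*$. Let $S_k$ be the number of ACKs in class $k$. The vector
$\Z[t+1]$ differs from its mean only at the beliefs $p_k$ and $r_k$ of each
class, where the differences are $\pm(S_k-ES_k)/N$. So there is a constant
$\nu>0$ such that this deviation has norm at most $\eta\theta$ whenever
$|S_k-ES_k|\le\nu N$ for all $k$. In that event $\Z[t+1]\in G$. Hoeffding's
inequality and a union bound give the claim with $c=2\nu^2$.
\end{proof}

\subsection{Convergence of the Throughput}

Let $B_T=\sum_{t=0}^{T-1}P(\Z[t]\notin G)$ be the expected time spent outside
$G$.

\begin{lemma}\label{lem:gap}
There is a constant $C_0$ such that, for all $N$, all $T$ and all initial
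states $\x$,
\[
\Big|\frac{R^N_T(\x)}N-r^*\Big|\le C_0\,\frac{1+B_T}T .
\]
\end{lemma}

\begin{proof}
Put $\y_t=E\Z[t]-\ze$ and $\Lambda=\max_{\z\in\mathcal Z}\|\z-\ze\|_*$. The
two sides of \eqref{eq:linear} agree for $\z\in G$. For every other state,
each side has norm at most $\Lambda$. Averaging over $\Z[t]$ gives
\begin{equation}\label{eq:mean}
\|\y_{t+1}-A\y_t\|_*\le2\Lambda\,P(\Z[t]\notin G).
\end{equation}
Thus $\|\y_{t+1}\|_*\le(1-\eta)\|\y_t\|_*+2\Lambda P(\Z[t]\notin G)$. Summing
over $t<T$ yields
\begin{equation}\label{eq:sum}
\eta\sum_{t=1}^T\|\y_t\|_*\le\Lambda+2\Lambda B_T .
\end{equation}

A user of class $k$ has belief $p_k$ in slot $t+1$ exactly when it returned an
ACK in slot $t$. Let $v(\z)=\sum_kz^k(p_k)$. The expected per-user throughput
in slot $t$ is then $v(E\Z[t+1])$, and for the same reason $r^*=v(\ze)$. Hence
\begin{equation}\label{eq:reward}
\frac{R^N_T(\x)}N-r^*=\frac1T\sum_{t=1}^Tv(\y_t).
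\end{equation}
Since $v$ is linear, $|v(\y)|$ is at most a constant times $\|\y\|_*$. The
claim follows from \eqref{eq:sum}.
\end{proof}

Now let $\x\in\Omega_\delta\subseteq G$. Lemma~\ref{lem:exit} and a union
bound over the time of the first exit give
$P(\Z[t]\notin G)\le t\varepsilon_N$. So $B_T\le T^2\varepsilon_N$, and
Lemma~\ref{lem:gap} gives \eqref{eq:local}.

If $\x_m\to\x$ in $\Omega_\delta$, then \eqref{eq:mean} shows by induction on
$t$ that $\y_t\to A^t(\x-\ze)$ as $m\to\infty$. The inner limit in the
proposition therefore exists, by \eqref{eq:reward}. It lies within $C/T$ of
$r^*$, by \eqref{eq:local}. Letting $T\to\infty$ completes the proof.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:global}}\label{app:global}

We may assume that $M=M(N)$ is finite. Let $H(\z)$ be the expected time to
reach $G$ from the state $\z$. Then $H=0$ on $G$, and $H\le M$ everywhere
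because $\Omega_\delta\subseteq G$.

From a state outside $G$, the expected change of $H$ in one slot is $-1$, by
the Markov property. From a state in $G$, it is at most $M\varepsilon_N$, by
Lemma~\ref{lem:exit}. Hence
\[
E\,H(\Z[t+1])-E\,H(\Z[t])\le-P(\Z[t]\notin G)+M\varepsilon_N .
\]
Summing over $t<T$ gives $B_T\le M+TM\varepsilon_N$. By Lemma~\ref{lem:gap},
\[
\Big|\frac{R^N_T(\x)}N-r^*\Big|\le C_0\Big(\frac{1+M}T+M\varepsilon_N\Big)
\]
for every initial state $\x$. Letting $T\to\infty$ proves \eqref{eq:global}.
Under Assumption $\Psi$ we have $M(N)\le M_\delta$ for large $N$, so the right
side of \eqref{eq:global} tends to zero. \hfill$\blacksquare$

\end{document}
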